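# Overshoot and Complexity of Fixed-Time and Arbitrarily Fast Stabilization of Discrete-Time Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under arbitrary switching, a discrete-time switched linear system is known to be stabilizable at every exponential rate exactly when a linear feedback brings it to rest in fixed time. We study how far this equivalence can be made quantitative and algorithmic. Consider two-mode systems with $n$ states, $2\le m\le n/5$ inputs and integer entries of modulus at most $4$. Among the fixed-time stabilizable ones, the largest overshoot that no stabilizing controller can avoid is $2^{2^\kappa}$, where $\kappa$ lies between constant multiples of $m\log(n/m)$ and $\min\{n,m^3\log^2n\}$. Among the others, the reciprocal of the smallest minimal growth rate obeys the same bounds. We then show that, for rational data with unrestricted numbers of states and inputs, deciding fixed-time stabilizability is polynomial-time equivalent to polynomial identity testing, already with two modes. These results hold for both mode-dependent and mode-independent control.

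## 1 Introduction

Let $A_1,\dots,A_M\in\mathbb R^{n\times n}$ and $B_1,\dots,B_M\in\mathbb R^{n\times m}$. The subject of this paper is the system
$$x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad t\in\mathbb N,\tag{1}$$
in which the controller chooses $u$ and has no influence on the signal $\sigma:\mathbb N\to\{1,\dots,M\}$. Stabilizability of (1) is characterized by a hierarchy of matrix inequalities [2], and controllers with memory stabilize no more systems than static ones [3].

The recent work [1] treats the extreme case of zero minimal growth rate. It proves that this is equivalent to fixed-time stabilizability, and it obtains a linear deadbeat gain from a subspace recursion of at most $n$ steps.

The two classical special cases of that theorem are quantitatively tame. For $M=1$ there is a Kalman rank test, and deadbeat gains can be written with polynomially many digits. For $m=0$, a zero joint spectral radius is recognized in polynomial time [4], even under graph-constrained switching [5], and for integer matrices a nonzero one is at least $1$. Since the recursion of [1] uses only linear algebra, one might expect the general case to be tame as well.

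We show that it is not, and that the number of inputs is responsible.

- Theorem 1 gives two-mode systems on which every stabilizing controller has doubly exponential overshoot, and others whose minimal growth rate is positive but doubly exponentially small. It also rules out Kalman-type tests of polynomial size and degree.
- Theorem 2 shows that such examples need many inputs. For rational data and mode-independent control, the recursion increases the number of digits by a factor of at most $N^{O(m^3\log N)}$, where $N=n+m+M$. The direct determinant bound is exponential in the number of steps.
- Theorem 3 identifies the exact complexity of deciding fixed-time stabilizability.

To our knowledge, the closest lower bounds in control are those of [6, 7], where stabilizing static output-feedback gains need exponentially many digits. Those results concern a restricted controller structure. Our overshoot bound applies to all nonlinear controllers with memory and full state information. The closest analogue of Theorem 3 is the equivalence between identity testing and the comparison of multiplicity tree automata [8].

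Our constructions borrow two classical ideas: von Staudt's encoding of arithmetic by incidences of lines, and the verification of a long computation through claimed intermediate values, as in Savitch's theorem [9].

Section 2 fixes definitions and recalls what we need from [1]. Section 3 proves the lower and upper bounds, and Section 4 treats the decision problem. Section 5 gives an example and Section 6 states what remains open.

**Notation:** $\|\cdot\|$ is the maximum norm or the induced matrix norm, and logarithms are in base $2$. We write $x^+$ for the next state, and $A_w=A_{w_1}\cdots A_{w_k}$ for a word $w$ of length $|w|=k$. Constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

We first recall the notions studied in [1].

**Definition 1.** System (1) is *mode-independent fixed-time stabilizable (MIFTS)* if, for some feedback $u=\varphi(x)$ and some $T$, all solutions vanish from time $T$ on. Its *minimal growth rate* $\rho^I_*$ is the infimum of the $\rho$ for which some such feedback and some $C$ give $\|x(t)\|\le C\rho^t\|x(0)\|$ for all $t$, $x(0)$ and $\sigma$. Feedbacks $u=\varphi_{\sigma(t)}(x)$ define the mode-dependent notions *MDFTS* and $\rho^D_*$.

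**Definition 2.** The *unavoidable overshoot* $\Omega^I$ is the infimum of the $C$ for which some controller achieves
$$\sup_t\|x(t)\|\le C\|x(0)\|\quad\text{and}\quad x(t)\to0\qquad\text{for all }x(0),\ \sigma.$$
Here $u(t)$ may be any function of $x(0),\sigma(0),\dots,\sigma(t-1)$. Allowing it to depend also on $\sigma(t)$ defines $\Omega^D$.

For a subspace $E\subseteq\mathbb R^n$, let
$$\Gamma(E)=\{x:\ \exists u\ \forall j,\ A_jx+B_ju\in E\},\qquad E_0=\{0\},\quad E_{k+1}=\Gamma(E_k).\tag{2}$$
The mode-dependent recursion is obtained by exchanging the two quantifiers.

**Fact 1** ([1, Section 3 and Theorem 4]). *The subspaces $E_k$ increase strictly up to an index $p\le n$ and are constant afterwards. Some gain $K$ satisfies $(A_j+B_jK)E_{k+1}\subseteq E_k$ for all $j,k$. Moreover,*
$$\text{MIFTS}\iff E_p=\mathbb R^n\iff\rho_*^I=0.$$
*The mode-dependent analogues also hold.*

We call such a gain *time-optimal*. Since $\Gamma$ is monotone, every subspace $L$ with $\Gamma(L)\subseteq L$ contains $E_p$.

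**Definition 3.** The *size* of a rational matrix is the least $\tau\ge1$ such that it equals an integer matrix divided by an integer, with all these integers of modulus at most $2^\tau$. The size of a system is that of its stacked matrices. The size of a subspace is the least size of a matrix whose columns span it.

**Remark 1.** Put $N=n+m+M$. Relative to data of size $\tau$, call an object *small* if its size is at most $N^{O(1)}\tau$. For matrices of dimensions $N^{O(1)}$, a product of $O(N)$ small factors is small. By Cramer's rule, so are kernels, annihilators and a suitable solution of any solvable linear system with small coefficients. The span of any family of small vectors is small, since a basis can be selected from it. When we pass to subsystems or quotients, $N$ keeps its original value.

## 3 The Cost of Fixed-Time Stabilization

We work with mode-independent control in the first two subsections and transfer the results in the third.

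### 3.1 Lower Bounds

Fix integers $q\ge1$, $\ell\ge2$ and real parameters $\alpha,\beta,\gamma,\delta$ with $\alpha\beta\ne0$. The state consists of a scalar $r$ and blocks $(y_i,z_i)\in\mathbb R\times\mathbb R^\ell$, $1\le i\le q$. The inputs are $u_1,\dots,u_q,v$. With the conventions $y_{q+1}=r$ and $u_{q+1}=\gamma r+\delta v$, the two modes are
$$\begin{array}{llll}
\text{mode 1:}& r^+=\alpha u_1-\beta y_1,& y_i^+=y_{i+1},& z_i^+=(0,\dots,0,u_{i+1}),\\[2pt]
\text{mode 2:}& r^+=0,& y_i^+=u_i-z_{i,1},& z_i^+=(z_{i,2},\dots,z_{i,\ell},0).
\end{array}\tag{3}$$
Informally, mode 1 hands the ratio $u_i/y_i$ to the block below for checking. Mode 2 applies this ratio $\ell$ times and compares the result with a stored value. Each block therefore raises the required ratio to the power $\ell$, at the price of one input.

Accordingly, define
$$g_i=(\beta/\alpha)^{\ell^{i-1}},\quad d_i=u_i-g_iy_i\quad(i\le q+1),\qquad e_i=y_i-\sum_{k=1}^{\ell}g_i^{-k}z_{i,k}\quad(i\le q).$$
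Then $(r,e,z)$ are coordinates on the state space. Since $g_{i+1}=g_i^\ell$, equations (3) give
$$\begin{array}{lll}
\text{mode 1:}& r^+=\alpha d_1,& e_i^+=-d_{i+1}/g_{i+1},\\[2pt]
\text{mode 2:}& r^+=0,& e_i^+=g_ie_i+d_i.
\end{array}\tag{4}$$

**Lemma 1.** *System (3) is MIFTS if and only if $\delta\ne0$ or $\gamma=(\beta/\alpha)^{\ell^q}$.*

*Proof.* Under either condition we can arrange $d_{q+1}=0$. Take $d_i=-g_ie_i$ for $i\le q$, and list the coordinates as
$$e_q,\dots,e_1,\ r,\ z_{q,\ell},\dots,z_{q,1},\ \dots,\ z_{1,\ell},\dots,z_{1,1}.$$
By (3) and (4), in both modes each updated coordinate depends only on earlier ones in this list. The closed-loop matrices are thus simultaneously strictly triangular, and the system is MIFTS.

Now let $\delta=0$ and $\gamma\ne g_{q+1}$, and put $L=\{r=0,\ e=0\}$. Suppose that both successors of a state lie in $L$. Mode 1 forces $d_1=\dots=d_{q+1}=0$. As $d_{q+1}=(\gamma-g_{q+1})r$, we get $r=0$. Mode 2 then forces $e=0$. Hence $\Gamma(L)\subseteq L$, so $E_p$ lies in the proper subspace $L$. ∎

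Three choices of the parameters give the three lower bounds.

**Theorem 1.** *Let $m,\ell\ge2$ and $n\ge m(\ell+1)+1$. Among two-mode systems with $n$ states and $m$ inputs:*

1. *some MIFTS system with integer entries of modulus at most $4$ has $\Omega^I>2^{\ell^{m-1}}$;*
2. *some system with such entries has $0<\rho_*^I\le4^{-\ell^{m-1}}$;*
3. *if the signs of finitely many real polynomials in the entries determine whether a real system is MIFTS, then one of them has degree at least $\ell^m$.*

*Proof.* We reach dimension $n$ by adding coordinates that both modes reset to zero.

**Item 1.** Take $q=m-1$ and $(\alpha,\beta,\gamma,\delta)=(1,4,0,1)$. The system is MIFTS by Lemma 1. Put $\theta_i=2^{\ell^{i-1}}+1$, so that $\theta_1=3$ and $\theta_i^\ell\ge\theta_{i+1}+1$.

Start from $r=1$, with all other coordinates zero. Suppose that a controller keeps $\|x(t)\|<\theta_{q+1}$ for all $t$ and $\sigma$. We construct a signal along which $\|x(t)\|\ge1$ for all $t$. Since $u(t)$ is determined by the earlier modes, we may choose $\sigma(t)$ after seeing $u(t)$.

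Call block $i$ *loaded* if
$$y_i=\eta,\qquad z_i=(0,\dots,0,\zeta),\qquad|\eta|\ge1,\qquad|\zeta|<\theta_{i+1}|\eta|.$$
If $|r|\ge1$, mode 1 loads block $q$, by the assumed bound on the state.

Once block $i$ is loaded, play mode 2 as long as $|u_i|\ge\theta_i|y_i|$. Each such step other than the $\ell$-th has $z_{i,1}=0$ and multiplies $|y_i|$ by at least $\theta_i$. After the $\ell$-th step,
$$|y_i|\ge\theta_i^\ell|\eta|-|\zeta|>|\eta|.$$
So $|y_i|\ge1$ throughout this phase, and we are done if it never ends.

Otherwise, play mode 1 at the first time when $|u_i|<\theta_i|y_i|$. If $i>1$, this loads block $i-1$. If $i=1$, it gives $|r^+|=|u_1-4y_1|>|y_1|\ge1$, and the construction starts again. The solution does not tend to zero, so $\Omega^I\ge\theta_{q+1}$.

**Item 2.** Take $q=m$ and $(\alpha,\beta,\gamma,\delta)=(4,1,0,0)$, and discard the unused input $v$. Lemma 1 and Fact 1 give $\rho_*^I>0$.

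Apply the linear feedback $d_q=0$ and $d_i=-g_ie_i$ for $i<q$. In the list of coordinates from Lemma 1, move $e_q$ to just after $r$. Both closed-loop matrices are then triangular. Their only nonzero diagonal entry is the coefficient $g_q$ of $e_q$ in mode 2. A diagonal scaling makes the off-diagonal entries arbitrarily small, so $\rho_*^I\le g_q=4^{-\ell^{m-1}}$.

**Item 3.** Take $q=m$, $\alpha=1$ and $\delta=0$, again without $v$. The entries are affine in $(\beta,\gamma)$. For $\beta>0$, the system is MIFTS exactly on the curve $\gamma=\beta^{\ell^m}$.

Restrict the polynomials to the $(\beta,\gamma)$-plane and discard those that become zero. Suppose that none of the rest vanishes identically on the curve. Then all are nonzero at some point of it, so their signs are constant near that point. This is impossible, because nearby points off the curve are not MIFTS. Hence some nonzero restriction is divisible by $\gamma-\beta^{\ell^m}$. ∎

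**Remark 2.** Consider a criterion based on the ranks of finitely many matrices, each with at most $a$ rows and with entries of degree at most $b$ in the data. Applying item 3 to their minors gives $ab\ge\ell^m$, however many columns there are. For $\ell=4$ and $n=5m+1$ this is $2^{2(n-1)/5}$. For $M=1$, the Kalman test for null controllability has $ab\le n^2$.

### 3.2 Upper Bounds

System (3) spends a new input on every exponentiation. The next result limits what any construction can gain by reusing inputs.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let (1) be rational of size $\tau$, with $m\ge1$, and put*
$$\Lambda=\tau\min\{N^cM^p,\ N^{c\,m^3\log N}\}.$$
*Then all the $E_k$ and some time-optimal gain have size at most $\Lambda$. If the system is MIFTS, then $\Omega^I\le2^\Lambda$. Otherwise $\rho_*^I\ge2^{-\Lambda}$.*

The idea is to cross the sequence $\{E_k\}$ in a few long jumps. We identify the subsystems that can obstruct a long jump, and show that they occur only at few times.

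Write $\pi(x,u)=x$ and $T_j(x,u)=A_jx+B_ju$. A *generalized mode* is a vector $\lambda\in\{0,\dots,N\}^M$, with matrices $A(\lambda)=\sum_j\lambda^{(j)}A_j$ and $B(\lambda)=\sum_j\lambda^{(j)}B_j$.

**Definition 4.** A *subsystem* is a subspace $S\subseteq\mathbb R^n\times\mathbb R^m$ with $T_jS\subseteq\pi S$ for all $j$. Its state space is $\pi S$, its input space is $U(S)=\{u:(0,u)\in S\}$, and its trajectories are those whose state–input pairs stay in $S$. It is

1. *reachable* if $\pi S$ is spanned by the states that its trajectories reach from $0$;
2. *$s$-short* if, for every sequence of $s$ generalized modes known in advance, every state of $\pi S$ can be steered within $S$ to $0$ at time $s$;
3. *inert* if every $\omega\in S$ with $T_1\omega=\dots=T_M\omega=0$ has $\pi\omega=0$.

After a choice of bases and of a right inverse of $\pi|_S$, a subsystem takes the form (1) with $\dim U(S)$ inputs. We write $E_k(S)$ for its sequence (2), and note that $E_k(S)\subseteq E_k$. A system of the form (1) is $s$-short exactly when, for all generalized modes $\lambda_1,\dots,\lambda_s$,
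$$\operatorname{Im}A(\lambda_1)\cdots A(\lambda_s)\subseteq V_\lambda:=\sum_{i=1}^s\operatorname{Im}A(\lambda_1)\cdots A(\lambda_{i-1})B(\lambda_i).\tag{5}$$

The proof of Theorem 2 uses three lemmas.

**Lemma 2.** *An $s$-short system with at most $m$ inputs has $p\le(m+1)s$.*

*Proof.* Assume $p>s$. Let $K$ be time-optimal, and put $F_j=A_j+B_jK$, $F(\lambda)=A(\lambda)+B(\lambda)K$ and $P_\lambda=F(\lambda_1)\cdots F(\lambda_s)$. Telescoping gives
$$P_\lambda-A(\lambda_1)\cdots A(\lambda_s)=\sum_{i=1}^sA(\lambda_1)\cdots A(\lambda_{i-1})B(\lambda_i)K\,F(\lambda_{i+1})\cdots F(\lambda_s).$$
By (5), $\operatorname{Im}P_\lambda\subseteq V_\lambda$, so $\operatorname{rank}P_\lambda\le ms$.

If $x\in E_k\setminus E_{k-1}$ and $k\ge2$, then some $F_jx$ lies in $E_{k-1}\setminus E_{k-2}$, since otherwise $x\in E_{k-1}$. For $s<k\le p$, choose $x_k\in E_k\setminus E_{k-1}$. Some word $w$ of length $s$ then has $F_wx_k\notin E_{k-s-1}$. Choose a linear form $\phi_k$ that vanishes on $E_{k-s-1}$ but not on $F_wx_k$.

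Each $\phi_k(P_\lambda x_k)$ is a nonzero polynomial of degree at most one in every scalar variable. Their product has degree at most $N$ in every variable, so it is nonzero at some sequence of generalized modes. For that sequence, $P_\lambda x_k\in E_{k-s}\setminus E_{k-s-1}$ for all $k$. These $p-s$ vectors are independent, whence $p-s\le ms$. ∎

The second lemma performs one jump.

**Lemma 3.** *Let $1\le s\le N$. If a system has size $\tau$ and all its reachable $(s-1)$-short subsystems are inert, then $E_1,\dots,E_s$ have size at most $N^{O(m+1)}\tau$.*

*Proof.* Let $R$ be the span of the columns of all $A_wB_j$. Words of length less than $n$ suffice, so $R$ is small. If $R=\{0\}$, then all $B_j$ vanish and $E_k=\bigcap_{|w|=k}\ker A_w$ is small. Assume $R\ne\{0\}$. We show how to remove one input.

By (2), every row vector $f$ satisfies
$$fE_k=0\ \text{ and }\ fB(\lambda)=0\quad\Longrightarrow\quad fA(\lambda)E_{k+1}=0.\tag{6}$$
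We first find a small row $f$ that vanishes on $E_{s-1}$ but not on $R$. The subsystem $R\times\mathbb R^m$ is reachable, so one of two cases occurs.

*It is not $(s-1)$-short.* Then $A(\lambda_1)\cdots A(\lambda_{s-1})R\not\subseteq V_\lambda$ for some sequence of $s-1$ generalized modes. A small basis of the annihilator of $V_\lambda$ contains a row $f_0$ for which $f=f_0A(\lambda_1)\cdots A(\lambda_{s-1})$ is nonzero on $R$. Applying (6) repeatedly, starting from $f_0E_0=0$, gives $fE_{s-1}=0$.

*It is inert.* Then $\pi$ factors through $(T_1,\dots,T_M)$ on $R\times\mathbb R^m$. So there are small matrices $G_j$ with $\sum_jG_jB_j=0$ and $\sum_jG_jA_jx=x$ for $x\in R$. Define
$$D_0=I,\qquad D_{k+1}=\sum_jG_jD_kA_j.$$
Since $A_jR\subseteq R$, induction shows that $D_k$ is the identity on $R$. Thus $D_kB_j=B_j$, and
$$D_{k+1}x=\sum_jG_jD_k(A_jx+B_ju)\qquad\text{for all }x,u.$$
A second induction gives $D_kE_k=0$. The size of $D_k$ grows additively with $k$, so $D_{s-1}$ is small. One of its rows is the required $f$.

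Now choose a shortest word $w$ such that $fA_wB_j\ne0$ for some $j$. By minimality and (6), the small row $f'=fA_w$ vanishes on $E_{s-1+|w|}\supseteq E_{s-1}$. Consider the hyperplane
$$H=\{(x,u):f'(A_jx+B_ju)=0\}.$$
Solving its equation for one input coordinate presents $H$ as a small system with state space $\mathbb R^n$ and $m-1$ inputs. Every pair whose successors all lie in $E_{s-1}$ belongs to $H$. Hence $E_k(H)=E_k$ for $k\le s$.

The hypothesis passes to $H$, whose subsystems are subsystems of the given system. After at most $m$ such reductions we reach the case $R=\{0\}$. Each reduction multiplies the size by $N^{O(1)}$. ∎

Next we apply the normal form of [1] at the intermediate stages of the recursion. Fix a time-optimal $K$ and let $Z_t=\{(x,Kx):x\in E_t\}$. The maps $\pi$ and $T_j$ descend to maps
$$(\mathbb R^n\times\mathbb R^m)/Z_t\longrightarrow\mathbb R^n/E_t.$$
They define a system $\Sigma_t$ with input space $\mathbb R^m$, whose sequence (2) is $E_{t+k}/E_t$. If $C$ has full row rank and kernel $E_t$, and $CJ=I$, then $\Sigma_t$ is represented by $(CA_jJ,\,CB_j)$. It is therefore small relative to the data and $E_t$.

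Call $t\in\mathbb N$ *$s$-bad* if $\Sigma_t$ has a reachable $s$-short subsystem that is not inert.

**Lemma 4.** *The $s$-bad times are covered by $m+1$ intervals, each consisting of $(m+1)s$ consecutive integers.*

*Proof.* Trajectories can be added and can be projected to quotients. Hence sums and quotient images of reachable $s$-short subsystems are again reachable and $s$-short. So $\Sigma_t$ has a largest such subsystem $S_t$, and for $t\le t'$ the image of $S_t$ in $\Sigma_{t'}$ lies in $S_{t'}$.

The spaces $U(S_t)\subseteq\mathbb R^m$ are therefore nondecreasing. They divide $\mathbb N$ into at most $m+1$ intervals on which they are constant. Since subsystems of an inert subsystem are inert, it suffices to prove that
$$U(S_t)=U(S_{t'})\ \text{ and }\ t'\ge t+(m+1)s\quad\Longrightarrow\quad S_{t'}\text{ is inert}.$$

Replacing the system by $\Sigma_t$, we may take $t=0$. Write $S=S_0$, and let $\bar S\subseteq S_{t'}$ be its image. Then $U(S)=U(\bar S)=U(S_{t'})$. Consequently, a pair in $S_{t'}$ whose state lies in $\pi\bar S$ belongs to $\bar S$. All trajectories of $S_{t'}$ from $0$ thus stay in $\bar S$, and reachability gives $S_{t'}=\bar S$.

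Let $x\in\pi S\cap E_{t'}$ and choose $(x,u)\in S$. Modulo $Z_{t'}$, this pair equals $(0,u-Kx)$. So $u-Kx\in U(\bar S)=U(S)$, which means that $(x,Kx)\in S$. The closed-loop trajectories from $x$ therefore stay in $S$, and they vanish by time $t'$. This proves
$$\pi S\cap E_{t'}\subseteq E_{t'}(S).$$
Finally, let $\omega\in S$ satisfy $T_j\omega\in E_{t'}$ for all $j$. By this inclusion and Lemma 2,
$$\pi\omega\in E_{t'+1}(S)=E_{t'}(S)\subseteq E_{t'}.$$
This says that $\bar S$ is inert. ∎

*Proof of Theorem 2.* **The bound in terms of $p$.** For $k\le p$, consider the linear equations $x_{wj}=A_jx_w+B_ju_w$ for $|w|<k$, with $x_w$ replaced by $0$ when $|w|=k$. The space $E_k$ is the projection of their solution space onto the unknown indexed by the empty word.

There are at most $npM^p$ scalar equations. After clearing denominators, each has at most $N$ nonzero coefficients, of modulus at most $2^\tau$. By Cramer's rule and Hadamard's inequality, the solution space has an integer basis with entries bounded by $(N2^\tau)^{npM^p}$. So $E_k$ has size at most $N^{O(1)}M^p\tau$.

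**The bound in terms of $m$.** Start at $t=0$. While $t<p$, jump to $t+s$, where $s\le n$ is the largest power of two such that $t$ is not $(s-1)$-bad. No time is $0$-bad, so $s$ exists. By Lemma 3 applied to $\Sigma_t$, the spaces $E_{t+1},\dots,E_{t+s}$ have size at most $N^{O(m)}$ times the larger of $\tau$ and the size of $E_t$.

At most two jumps have $2s>n$. For any other $s$, the jumps of length $s$ start at $(2s-1)$-bad times, which are at least $s$ apart. By Lemma 4 there are at most $2(m+1)^2$ of them. The total number of jumps is thus $O(m^2\log N)$, and every $E_k$ has size at most $N^{O(m^3\log N)}\tau$.

**Gain and overshoot.** The conditions $(A_j+B_jK)E_{k+1}\subseteq E_k$ form a solvable linear system in $K$. It has a solution that is small relative to the data and the $E_k$. If the system is MIFTS, this gain gives
$$\Omega^I\le\max_j\,(1+\|A_j+B_jK\|)^n.$$

**Growth rate.** Here we quantify the argument of [1, Lemma 3]. Let $E_p=\ker C\ne\mathbb R^n$. Since $\Gamma(E_p)=E_p$, the equations $C(A_jx+B_ju)=0$ for all $j$ imply $Cx=0$. Hence there are matrices $G_j$ with
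$$Cx=\sum_jG_jC(A_jx+B_ju)\qquad\text{for all }x,u,$$
and $C$ and the $G_j$ can be taken small relative to the data and $E_p$. Whatever the input, some mode gives $\|Cx^+\|\ge\|Cx\|/\sum_j\|G_j\|$. Starting outside $E_p$ and always choosing such a mode yields $\rho^I_*\ge1/\sum_j\|G_j\|$.

Taking $c$ large enough proves all the assertions. ∎

### 3.3 Mode-Dependent Case

A mode-dependent controller for (1) is the same as a mode-independent controller for the system with inputs $(u_1,\dots,u_M)$ in which mode $j$ reads only $u_j$. The two recursions also coincide. So Theorem 2 holds in the mode-dependent case with $mM$ in place of $m$.

For the opposite direction, associate with (1) the *delayed system*
$$(x,u)^+=(A_jx+B_ju,\ v).\tag{7}$$
It has $n+m$ states, an input $v\in\mathbb R^m$, and one input matrix shared by all modes.

**Fact 2.** *System (7) is MDFTS if and only if (1) is MIFTS. Its overshoot $\Omega^D$ is at least the overshoot $\Omega^I$ of (1). Every positive rate attained in (1) by a feedback $u=Kx$ is attained in (7) by a mode-dependent feedback.*

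*Proof.* By induction, the $(k+1)$-th mode-dependent subspace of (7) is $\{(x,u):A_jx+B_ju\in E_k\ \forall j\}$, and its projection is $E_{k+1}$. This gives the first claim. If (7) starts at $(x(0),0)$, then $u(t)$ depends only on $x(0)$ and the modes before time $t$, which gives the second. For the third, use $v=K(A_jx+B_ju)$. ∎

Theorem 1 therefore holds in the mode-dependent case whenever $n\ge m(\ell+2)+1$. We can now combine the bounds.

**Corollary 1.** *Let $2\le m\le n/5$, and consider the two-mode systems with $n$ states, $m$ inputs and integer entries of modulus at most $4$. In either control setting, let $Q$ be the largest unavoidable overshoot of a fixed-time stabilizable system, or the reciprocal of the smallest positive minimal growth rate. Then, for absolute constants $c_1,c_2>0$,*
$$c_1\,m\log(n/m)\ \le\ \log\log Q\ \le\ c_2\min\{n,\ m^3\log^2n\}.$$
*In particular, $\log\log Q=\Theta(n)$ when $m=\lfloor n/5\rfloor$.*

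*Proof.* For the lower bound, use Theorem 1 and Fact 2 with $\ell=\lfloor(n-1)/m\rfloor-2\ge n/m-3\ge2$. For the upper bound, use Theorem 2 with $M=2$, $p\le n$ and at most $2m$ inputs. ∎

## 4 Deciding Arbitrary Convergence Rate

Run recursion (2) in exact arithmetic, keeping each $E_k$ in reduced echelon form. By Theorem 2, this takes time polynomial in $\Lambda$. MIFTS is therefore decidable in deterministic quasi-polynomial time when $m$ is fixed or polylogarithmic in $N$. We now determine the complexity when $m$ is unrestricted.

The problem EquSLP asks whether a straight-line program built from $1$ by subtraction and multiplication outputs zero. It lies in coRP and is polynomial-time equivalent to identity testing for arithmetic circuits over $\mathbb Z$ [10]. We write $\mathrm P^{\mathrm{EquSLP}}$ for the class of problems decidable in polynomial time with an oracle for it.

**Theorem 3.** *For rational data, deciding MIFTS (equivalently, $\rho^I_*=0$) and deciding MDFTS (equivalently, $\rho^D_*=0$) are both complete for $\mathrm P^{\mathrm{EquSLP}}$ under polynomial-time many-one reductions. Hardness holds for two modes and entries in $\{0,\pm1\}$, with $B_1=B_2$ in the mode-dependent case.*

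Both problems are thus in BPP, and they are in P if and only if identity testing is. By [11], the latter would imply that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or that the permanent has no arithmetic circuits of polynomial size.

The proof uses two lemmas. A *program with tests* is a sequence $a_1,\dots,a_h$ in which each $a_i$ is specified as $1$, $a_k-a_l$, $a_ka_l$ or $\chi(a_k)$, with $k,l<i$. Here $\chi(0)=1$, and $\chi(a)=0$ for $a\ne0$.

**Lemma 5.** *From a program with tests one can construct, in polynomial time, a system with entries in $\{0,\pm1\}$ that is MIFTS if and only if $a_h=0$.*

*Proof.* The state has a scalar block $r$, numbered $0$, and blocks $(y_i,z_i)\in\mathbb R^2$ for $1\le i\le h$. Each block $i\ge1$ has its own scalar input $u_i$. Every arrow in the table defines one mode, which writes the indicated vector into the indicated block and sets all other blocks to zero.

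| Block | Modes |
|---|---|
| $a_i=1$ | $z_i-y_i\to0$ |
| $a_i=a_k-a_l$ | $(y_i,z_i+u_i)\to k,\qquad(y_i,u_i)\to l$ |
| $a_i=a_ka_l$ | $(y_i,u_i)\to k,\qquad(u_i,z_i)\to l$ |
| $a_i=\chi(a_k)$ | $(z_i,0)\to k,\qquad(u_i,y_i-z_i)\to k$ |
| block $0$ | $(r,0)\to h$ |

Each mode reads a single block and its input, so $\Gamma$ maps a product of subspaces $\prod L_i$ to a product $\prod L_i'$. Here $L_i'$ consists of the values of block $i$ for which some $u_i$ puts each vector in its row into the subspace of the target block.

Take $L_0=\{0\}$ and $L_i=\{z_i=a_iy_i\}$. The first four rows impose, respectively:

- $z_i=y_i$;
- $z_i+u_i=a_ky_i$ and $u_i=a_ly_i$;
- $u_i=a_ky_i$ and $z_i=a_lu_i$;
- $a_kz_i=0$ and $y_i-z_i=a_ku_i$.

Eliminating $u_i$ gives $L_i'=L_i$ in each case. In the last case, for instance, we obtain $z_i=y_i$ if $a_k=0$ and $z_i=0$ otherwise. Moreover, $L_0'=\{r:a_hr=0\}$.

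If $a_h\ne0$, then $\prod L_i$ is a proper fixed point of $\Gamma$, so the system is not MIFTS.

Suppose $a_h=0$. The fixed point $E_p$ is a product $\prod P_i$. Monotonicity and induction on $i$ give $P_i\supseteq L_i$. The last row of the table then gives $P_0=\mathbb R$. Each block $i\ge1$ targets only earlier blocks, so a second induction gives $P_i=\mathbb R^2$. The system is MIFTS. ∎

**Lemma 6.** *Every system with entries in $\{0,\pm1\}$ can be transformed in polynomial time into a two-mode system with such entries, which is MIFTS if and only if the original is.*

*Proof.* Repeat modes until $M=2^\nu$ with $\nu\ge1$. Take the state $(\xi_0,\dots,\xi_\nu)$, where $\xi_i\in(\mathbb R^n)^{2^i}$. In both new modes, let $\xi_\nu^+=(A_j\xi_0+B_ju)_{j\le M}$. For $i\ge1$, let $\xi_{i-1}^+$ be the first half of $\xi_i$ in mode 1 and the second half in mode 2.

For subspaces $V_i\subseteq\mathbb R^n$, the new recursion maps $\prod_iV_i^{2^i}$ to $\prod_i(V_i')^{2^i}$, where $V_0'=\Gamma(V_\nu)$ and $V_i'=V_{i-1}$ for $i\ge1$. After $k(\nu+1)$ steps from zero, every $V_i$ equals $E_k$. Fact 1 gives the claim. ∎

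*Proof of Theorem 3.* **Membership.** With Gaussian elimination, either recursion takes polynomially many field operations and zero tests. Represent each rational number by straight-line programs for a numerator and a denominator, sharing earlier instructions. Each field operation adds a bounded number of instructions, and each zero test is one oracle query.

**Hardness.** On a given input, a polynomial-time oracle machine can be unrolled in polynomial time into a Boolean circuit with oracle gates. We may assume that each query is padded to a fixed length, begins with $b_1=1$, and is described by bits $\epsilon_{ikl},\epsilon'_{ikl}$. These bits indicate whether instruction $i$ is $b_k-b_l$ or $b_kb_l$.

A program with tests simulates AND by $ab$ and NOT by $1-a$. It simulates an oracle gate by computing
$$b_i=\sum_{k,l<i}\big(\epsilon_{ikl}(b_k-b_l)+\epsilon'_{ikl}b_kb_l\big)$$
and applying $\chi$ to the last value. Additions are expressed through subtractions. Negating the output gives a program of polynomial length whose value is zero exactly when the machine accepts.

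Lemmas 5 and 6 now prove hardness of MIFTS. Passing to the delayed system (7) proves hardness of MDFTS. ∎

## 5 Illustrative example

**Example 1.** Take (3) with $q=1$, $\ell=2$ and $(\alpha,\beta,\gamma,\delta)=(1,4,0,1)$. With state $(r,y,z_1,z_2)$ and input $(u,v)$, the matrices are
$$A_1=\begin{bmatrix}0&-4&0&0\\1&0&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\ 
B_1=\begin{bmatrix}1&0\\0&0\\0&0\\0&1\end{bmatrix},\ 
A_2=\begin{bmatrix}0&0&0&0\\0&0&-1&0\\0&0&0&1\\0&0&0&0\end{bmatrix},\ 
B_2=\begin{bmatrix}0&0\\1&0\\0&0\\0&0\end{bmatrix}.$$
Lemma 1 gives the deadbeat law $u=z_1+z_2/4$, $v=16r$. Under modes $1,2$ followed by either mode, it produces
$$(1,0,0,0)\to(0,1,0,16)\to(0,4,16,0)\to0.$$

With the same parameters but $q=5$ and $\ell=4$, the system has $26$ states and $6$ inputs. A linear feedback brings it to rest within $26$ steps. Yet every stabilizing mode-independent controller lets some trajectory from the unit sphere exceed $2^{1024}$, which is beyond the range of double-precision arithmetic.

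With $q=6$, $\ell=4$ and parameters $(4,1,0,0)$, the system has $31$ states and $6$ inputs. It is not MIFTS, although $\rho_*^I\le2^{-2048}$.

## 6 Conclusions

The equivalence between fixed-time and arbitrarily fast stabilization admits quantitative bounds, but in the worst case they must be doubly exponential. For two modes and bounded integer data, we determined the order of the top exponent when the number of inputs is proportional to the dimension. We also showed that few inputs exclude doubly exponential behavior, and that the general decision problem is equivalent to polynomial identity testing.

We have not closed the gap between $m\log(n/m)$ and $m^3\log^2n$ in Corollary 1. In particular, we do not know whether recursion (2) runs in polynomial time for every fixed number of inputs.
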